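# Learning and Sparse Hard Sets: A Conditional Algebrization Barrier at Every Unbounded Number of Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Learning algorithms, often by way of resource-bounded dimension, are used to prove that hard sets cannot be simple. This paper proves converses and applies them to sparse sets. Ogiwara and Watanabe showed that P = NP if a sparse set is NP-hard with constantly many queries, while the known oracles against stronger statements need $\omega(\log n)$ queries. Firstly, assuming subexponentially secure local pseudorandom generators of polynomial stretch, we close this gap. For every $k(n)\to\infty$ there is an oracle relative to which a tally set is NP-complete with $k(n)$ nonadaptive queries and yet $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The barrier extends to algebrizing proofs. Secondly, we show that any oracle separating P from NP in the presence of a sparse hard set with $O(\log n)$ queries would prove $\mathrm P\ne\mathrm{NP}$ without oracles. Thirdly, we treat arbitrary concept classes. A relativizing theorem of Mahaney's type yields nonuniform learners that use polynomially many examples and subexponential size at infinitely many lengths. Conversely, assuming exponentially secure pseudorandom functions, every polynomial-time PAC learner yields such a theorem with the conclusion NP = RP.

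## 1 Introduction

Computational learning theory asks which concepts can be predicted from examples. Structural complexity asks which sets can be hard for a complexity class. The two questions meet when a hard set has short descriptions, because a reduction then turns problem instances into examples of an unknown concept. This paper studies whether a learning algorithm is needed in order to rule out such a hard set.

Gavaldà, López-Valdés, Mayordomo and Vinodchandran [10], following Lindner, Schuler and Watanabe [19], proposed Lutz's resource-bounded dimension [20] as a channel between the two subjects, to be used in both directions. They proved that classes learnable on-line with few mistakes have small polynomial-time dimension. Hitchcock [16] and Harkins and Hitchcock [14] used this connection to show that hard sets for exponential time are dense under several kinds of reductions. Buhrman, Fortnow, Hitchcock and Loff [5] applied learning algorithms to hard sets for NP. These applications start from a learner and end with a theorem on hard sets.

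The basic theorem on hard sets for NP is Mahaney's: if a sparse set is many-one hard, then P = NP [21]. Ogiwara and Watanabe [23] extended it in 1991 to any constant number of queries. Homer and Longpré [17] obtained a quasipolynomial-time algorithm for NP from $O(\log n)$ queries. They also gave oracles relative to which $\mathrm P\neq\mathrm{NP}$ although a tally set is hard with $\omega(\log n)$ queries. Other work restricts how the answers are combined [3, 6]; see the survey [11]. To our knowledge, for no unbounded $k(n)=O(\log n)$ has the conclusion P = NP been either derived or refuted by an oracle.

Our main result, Theorem 4.1, settles the relativized question under a standard kind of cryptographic hypothesis. If subexponentially secure local generators of polynomial stretch exist, then the theorem of Ogiwara and Watanabe fails relative to an oracle for **every** query bound that tends to infinity. It fails even if all of PSPACE reduces to the tally set, and even if the algorithm for NP may be randomized and may query a low-degree extension of the oracle. Thus no argument that algebrizes, in the sense of Aaronson and Wigderson [1], can pass the constant bound.

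Oracle constructions are usually unconditional. Theorem 4.3 shows that making this one unconditional would separate P from NP. If P = NP, then the theorem of Ogiwara and Watanabe holds for $O(\log n)$ adaptive queries relative to every oracle. This is a positive relativization in the style of Book, Long and Selman [4], and it explains why the construction in [17] stops where it does.

The main result comes from a general relation with learning. Say that a concept class $\mathcal C$ has the *Mahaney property* if, relative to every oracle, an NP-hard language in $\mathcal C$ implies $\mathrm{NP}\subseteq\mathrm{BPP}$. The reductions here make one query and may negate its answer. We prove the following.

- If $\mathcal C$ has the Mahaney property, then at infinitely many lengths it is learnable from polynomially many examples by circuits of subexponential size (Theorem 3.1). This is unconditional.
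- If $\mathcal C$ is PAC learnable in polynomial time and exponentially secure pseudorandom functions exist, then $\mathcal C$ has the Mahaney property (Theorem 5.1).

Finally, Theorem 6.1 is a partial converse for dimension itself. A relativizing proof that the languages reducible to $\mathcal C$ have dimension below 1 gives learning circuits of subexponential size at infinitely many lengths.

These are results about oracles and proof methods. Under either cryptographic hypothesis, unrelativized NP has no sparse hard sets at all. We do not decide whether $\mathrm P\ne\mathrm{NP}$ alone excludes them for an unbounded number of queries.

## 2 Preliminaries

We identify a language $L$ with its characteristic function and write $L^{=n}$ for its restriction to $\{0,1\}^n$. The first $j$ bits of a string $z$ are $z{\upharpoonright}j$. A language is *sparse* if it has polynomially many strings up to each length, and *tally* if it is contained in $0^*$. Logarithms are in base 2.

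### 2.1 Oracles and their extensions

All oracle queries have polynomial length, including those of PSPACE machines. A reduction *relative to $A$* runs in polynomial time and has free access to $A$. Only its queries to the target set are counted. A *$k(n)$-truth-table reduction* makes at most $k(n)$ such queries, nonadaptively, on inputs of length $n$. A *signed reduction* from $L$ to $B$ maps $x$ to a string $u$ and a bit $b$ with $L(x)=B(u)\oplus b$.

**Definition.** [1] An *extension* $\tilde A$ of an oracle $A$ provides, for every $\ell\ge1$ and every finite field $\mathbb F$, a polynomial over $\mathbb F$ in $\ell$ variables that agrees with $A$ on $\{0,1\}^\ell$. We require degree at most 2 in each variable.

A query to $\tilde A$ specifies a point of $\mathbb F^\ell$, with $\mathbb F$ given by a prime and an irreducible polynomial. We encode queries so that all those addressed to one polynomial have the same length, which is at least $\ell$. This length is the *width* of the polynomial. Access to $\tilde A$ gives access to $A$.

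### 2.2 Learning models

A *concept class* is a family $\mathcal C=\{\mathcal C_s\}$. Each string $c\in\{0,1\}^s$ represents a concept $c:\{0,1\}^s\to\{0,1\}$ of $\mathcal C_s$, and $c(u)$ is computable from $c$ and $u$ in polynomial time. Classes with representations of a fixed polynomial size take this form after padding. As in [10], a language $B$ belongs to $\mathcal C$ if $B^{=s}\in\mathcal C_s$ for every $s$.

The class is *PAC learnable* [29] if a randomized algorithm does the following for every $c\in\mathcal C_s$ and every distribution $D$. Given examples $(u,c(u))$ with $u\sim D$, it outputs with probability at least $1-\delta$ a circuit of error at most $\epsilon$, in time polynomial in $s$, $1/\epsilon$ and $1/\delta$.

For nonuniform learning we use prediction, which is equivalent to PAC learning up to polynomial factors [15, 26].

**Definition.** A *predictor* for $\mathcal C_s$ is a randomized circuit that receives labelled examples and one further instance $u$, all drawn independently from $D$. It must output $c(u)$ with probability at least $3/4$, for every $c\in\mathcal C_s$ and every $D$.

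The class $\mathcal C$ is *subexponentially learnable from few examples* if for every $\epsilon>0$ there is an $a$ such that, for infinitely many $s$, $\mathcal C_s$ has a predictor of size at most $2^{s^\epsilon}$ that uses at most $s^a$ examples.

Exhaustive search gives size $2^{O(s)}$. We use boosting in the following form.

**Proposition 2.1** [26, 9] *Suppose a procedure uses $q$ examples and, for every target in $\mathcal C_s$ and every distribution, returns a hypothesis of expected error at most $1/2-\gamma$. Then expected error at most $1/4$ can be achieved with a number of examples, calls to the procedure, hypothesis evaluations and other steps that is polynomial in $q$, $s$ and $1/\gamma$.*

### 2.3 Pseudorandomness

**Definition.** A *source* for $\mathcal C_s$ is a finitely supported distribution on pairs $(c,D)$, where $c\in\mathcal C_s$ and $D$ is a distribution on $\{0,1\}^s$. Draw $(c,D)$, then independent instances $u_1,\dots,u_q\sim D$ and fair bits $b_1,\dots,b_q$. The source is *$(S,q)$-pseudorandom* if no circuit of size $S$ distinguishes $(u_i,c(u_i))_{i\le q}$ from $(u_i,b_i)_{i\le q}$ with advantage greater than $1/q$.

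**Hypothesis L.** There are constants $d\geq2$ and $\tau,\epsilon>0$, and maps $G_s:\{0,1\}^s\to\{0,1\}^{\lceil s^{1+\tau}\rceil}$, with two properties. Every output bit depends on at most $d$ input bits. Circuits of size $2^{s^\epsilon}$ distinguish the output on a uniform seed from a uniform string with advantage at most $s^{-\omega(1)}$.

The usual candidate is Goldreich's function on an expander [12]. Hypotheses of this kind appear in [18, 2, 8].

**Hypothesis X.** There are $\gamma\in(0,1)$ and a polynomial-time Boolean function $F(e,i)$ of $e,i\in\{0,1\}^k$ with the following property for all large $k$ and all $N\le2^{\gamma k}$. For uniform $e$, no circuit of size $2^{\gamma k}$ distinguishes $F(e,1)\cdots F(e,N)$ from a uniform string with advantage greater than $1/10$.

Hypothesis X follows by the construction in [13] from a length-doubling generator with exponential security against circuits.

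## 3 Hard sets and nonlearnability

In this section we turn the worst-case nonlearnability of a class into an oracle. The oracle contains the answers to a complete problem, each one masked by the label of a random example.

**Theorem 3.1** *Suppose that $\mathcal C$ is not subexponentially learnable from few examples. Then there are an oracle $A$, an extension $\tilde A$, a language $B\in\mathcal C$ and a tally set $T$ such that*

1. *every language in $\mathrm{PSPACE}^{\tilde A}$ has a signed reduction to $B$ relative to $A$;*
2. *$T\in\mathrm{UP}^A\cap\mathrm{coUP}^A$ and $T\notin\mathrm{BPP}^{\tilde A}$.*

*In particular, $\mathcal C$ does not have the Mahaney property.*

**Proof.** We need three lemmas. The first supplies pseudorandom sources. Its use of the minimax theorem follows Oliveira and Santhanam [24], and its passage from distinguishing to learning follows Vadhan [28].

**Lemma 3.2** *There is a constant $b$ such that, for all integers $S\ge q\ge s\ge2$, either $\mathcal C_s$ has an $(S,q)$-pseudorandom source, or it has a predictor of size at most $S^b$ that uses at most $q^b$ examples.*

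**Proof.** Suppose that no source is pseudorandom. Fix a source and a circuit that distinguishes it. Consider the hybrids in which the first $i$ labels are true and the others are random. After possibly negating the circuit, its acceptance probability increases by more than $1/q^2$ from hybrid $i-1$ to hybrid $i$, for some $i$.

To predict a label, put the test instance in position $i$ with a random label $g$. Fill the other positions with training examples, replacing the labels after position $i$ by random bits. Output $g$ if the circuit accepts and $1-g$ otherwise. On average over the source, this is correct with probability at least $1/2+1/q^2$. Fixing the coins gives a deterministic circuit of size $S+O(1)$ with the same guarantee.

There are finitely many such circuits. By the minimax theorem and compactness of their set of mixtures, one mixture achieves $1/2+1/q^2$ for every pair $(c,D)$. The circuits have $q(s+1)+s$ input bits. By Hoeffding's inequality and a union bound, a uniform mixture of $O(q^5s)$ of them has the same output probabilities, within $1/(2q^2)$, on every input.

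This is a randomized circuit of size polynomial in $S$. Fixing its examples and coins gives a hypothesis of expected error at most $1/2-1/(2q^2)$ for every $(c,D)$. Apply Proposition 2.1. □

The second lemma removes the algebraic queries. The bound on the number of values read is due to Aaronson and Wigderson [1]. An efficient simulation of this kind appears in [7], and the computation of spans is that of Raz and Shpilka [25]. We include a proof of the form needed here.

**Lemma 3.3** *Let $f:\{0,1\}^\ell\to\{0,1\}$. Let $P$ be uniform among the polynomials over $\mathbb F$ that extend $f$ and have degree at most 2 in each variable. Any $Q$ adaptive evaluations of $P$ can be simulated exactly by reading at most $Q$ values of $f$ and using $\mathrm{poly}(\ell,Q)$ field operations and random field elements.*

**Proof.** Put $\phi_0=1-X$, $\phi_1=X$ and $\phi_*=X(1-X)$. The products $\phi_\sigma=\prod_h\phi_{\sigma_h}(X_h)$, for $\sigma\in\{0,1,*\}^\ell$, form a basis. In $P$, the coefficient of $\phi_w$ is $f(w)$ for Boolean $w$. The other coefficients are independent and uniform.

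Let $y_1,\dots,y_i$ be the points queried so far, and put $v_\sigma=(\phi_\sigma(y_1),\dots,\phi_\sigma(y_i))$. Let $W$ be the span of the $v_\sigma$ for which $\sigma$ contains a star. Let $Z=\{w\in\{0,1\}^\ell: v_w\notin W\}$. The vector of values of $P$ at these points is uniform on the coset
$$\sum_{w\in Z}f(w)v_w+W. \tag{1}$$

Suppose that $w$ is Boolean and $v_w$ is a linear combination of the $v_{w'}$ for other Boolean $w'$. Then some multilinear $g$ vanishes at $y_1,\dots,y_i$ and has $g(w)=1$. The polynomial $g\phi_w$ has degree at most 2 in each variable and vanishes at these points. On the Boolean cube it is the indicator of $w$. Expanding it in the basis shows that $v_w\in W$.

Hence the vectors $v_w$ with $w\in Z$ are independent, and $\#Z\le i$. Moreover $Z$ only grows with $i$, because the relation $v_w\in W$ survives deleting the last coordinate.

When $\sigma$ ranges over a product set, the span of the $v_\sigma$ can be computed one variable at a time. Multiply the current basis entrywise by each permitted factor and reduce to a basis again. The space $W$ is a sum of $\ell$ such spans. The same computation tests whether a Boolean prefix extends to an element of $Z$, so a prefix search finds $Z$.

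The simulator reads $f$ on $Z$ and samples the last coordinate of (1), conditioned on its earlier answers. □

**Lemma 3.4** *Let $\epsilon>0$ and $q(s)=s^{\omega(1)}$. Suppose that $\mathcal C_s$ has a $(2^{s^\epsilon},q(s))$-pseudorandom source $\Pi_s$ for all large $s$. Then conclusions 1 and 2 of Theorem 3.1 hold. Moreover, every query $u$ made by the reductions is an instance that $\Pi_{|u|}$ can produce. The bits representing $B^{=|u|}$ are values of $T$ at positions computable in polynomial time.*

**Proof.** Choose an integer $r\ge2/\epsilon$ and put $s_j=j^r$. Choose $j_0$ so that, for $j\ge j_0$, we have $s_j<2^j$ and $\Pi_{s_j}$ is $(2^{j^2},q(s_j))$-pseudorandom.

Let $K$ consist of the strings $x$ that encode, with padding, a machine and an input that it accepts in space $|x|$ using queries to $\tilde A$ of length at most $|x|$. Every language in $\mathrm{PSPACE}^{\tilde A}$ many-one reduces to $K$ using only strings of length at least $j_0$.

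*The construction.* The oracle $A$ is empty below length $2j_0$. We build the rest at random in stages $j=1,2,\dots$. Steps 2 and 3 are performed only for $j\ge j_0$.

1. Choose every polynomial of width $j$ independently and uniformly among the extensions of the corresponding slice of $A$. That slice has length at most $j$, so it is already fixed. Now $K^{=j}$ is determined.
2. Draw $(c_j,D_j)$ from $\Pi_{s_j}$. For each $x\in\{0,1\}^j$, draw $u_x\sim D_j$ independently and put
$$m_x=c_j(u_x)\oplus K(x).$$
Store these entries in $A^{=2j}$: the value at $xi$, for a $j$-bit index $i\le s_j$, is bit $i$ of $u_xm_x$.
3. Draw a fair bit $\beta_j$. For each $j$-bit index $i\le s_j$, draw an independent uniform $w_i\in\{0,1\}^j$. Put the string $i\,a_i\,w_i$ in $A^{=2j+1}$, where $a_i$ is bit $i$ of $c_j\beta_j$.

Bits are numbered from 0, and all unspecified values of $A$ are 0.

Let $B^{=s_j}=c_j$, with arbitrary concepts at the other lengths. Since $K(x)=B(u_x)\oplus m_x$, conclusion 1 holds. Let $T$ contain $0^{\langle j,i\rangle}$ when bit $i$ of $c_j\beta_j$ is 1, where $\langle\cdot,\cdot\rangle$ is Cantor's pairing function. Step 3 gives each of these bits a unique certificate, so $T\in\mathrm{UP}^A\cap\mathrm{coUP}^A$. The additional assertions of the lemma are also immediate.

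It remains to show that, almost surely, no bounded-error polynomial-time machine with oracle $\tilde A$ computes $\beta_n$ from $0^n$.

*The hybrids.* Fix a randomized machine $M$ with time bound $Q=n^a$. Fix a large $n$ and any outcome of the stages before $n$. We claim that
$$\Pr[M^{\tilde A}(0^n)=\beta_n]\le\tfrac12+o(1), \tag{2}$$
uniformly in that outcome. The probability is over the remaining stages and the coins of $M$.

A *blank* stage $j$ is performed as above, except that the bits $m_x$ are independent fair bits and $A^{=2j+1}$ is left empty. Let $H_j$ be the experiment in which all stages after $j$ are blank. Let $H'_j$ be $H_j$ with $A^{=2j+1}$ also left empty. In each experiment, step 1 extends the Boolean oracle of that experiment.

The machine cannot tell $H_Q$ from the real construction. In $H_{n-1}$ the oracle is independent of $\beta_n$, so $M$ succeeds with probability at most $1/2$. We compare $H_j$, $H'_j$ and $H_{j-1}$ for $n\le j\le Q$.

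Condition on everything through step 1 of stage $j$. In all three experiments, the polynomials of width greater than $j$ have no influence on $A$, because the later stages are blank. Given $A$, they are therefore independent uniform extensions. By Lemma 3.3, we can replace $M$ by a simulation that has a table of the answers of width at most $j$ and reads at most $Q$ bits of $A$.

In $H'_j$ the simulation is independent of the strings $w_i$ of stage $j$. Its run in $H_j$ is the same unless it reads one of the strings $i\,a_i\,w_i$. The two success probabilities thus differ by at most $Q2^{-j}$.

The experiments $H'_j$ and $H_{j-1}$ differ only in the bits $m_x$ of stage $j$. We build a distinguisher for $\Pi_{s_j}$ that uses $Q\le q(s_j)$ examples. It runs the simulation. When the entry of some $x\in\{0,1\}^j$ is first needed, it takes its next example $(u,b)$ and sets
$$u_x=u,\qquad m_x=b\oplus K(x).$$
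It accepts if the output is $\beta_n$. True labels produce $H'_j$ and random labels produce $H_{j-1}$.

The earlier slices of $A$, the answers of width at most $j$, and $K^{=j}$ are hardwired tables of size $2^{O(j)}$. For each later stage up to $Q$, draw its pair $(c,D)$ and a list of $Q$ blank entries. These entries are handed out in order of first use. The lists are independent of the examples under test, so by averaging they can be hardwired, together with $\beta_n$ and the coins. Using coin flips for the random field elements changes the advantage by at most $2^{-Q}$.

Since $Q\le j^a$, this circuit has size $2^{O(j)}\mathrm{poly}(Q)\le2^{j^2}$ for large $n$. Summing over the hybrids, the left side of (2) is at most
$$\frac12+\sum_{j=n}^{Q}\Big(Q2^{-j}+\frac1{q(s_j)}+2^{-Q}\Big)=\frac12+o(1).$$

*Fixing the oracle.* Let $E$ be the event that, for every $n\ge j_0$, the machine outputs $\beta_n$ with probability at least $2/3$. By (2) and Markov's inequality, the conditional probability of $E$ given the stages before $n$ is at most $4/5$ for all large $n$. By Lévy's zero-one law, these conditional probabilities converge almost surely to the indicator of $E$. Thus $E$ has probability 0. There are countably many machines, so almost surely $T\notin\mathrm{BPP}^{\tilde A}$. □

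We return to the theorem. By hypothesis there is an $\epsilon>0$ such that, for every $a$ and all large $s$, $\mathcal C_s$ has no predictor of size $2^{s^\epsilon}$ with $s^{ab}$ examples. Lemma 3.2 gives a $(2^{s^{\epsilon/2}},s^a)$-pseudorandom source for every $a$ and all large $s$. Let $a$ tend to infinity sufficiently slowly with $s$, and apply Lemma 3.4. □

## 4 Sparse hard sets and the number of queries

This section contains the main theorem. We then show that proving it without a hypothesis would separate P from NP.

**Theorem 4.1** *Assume Hypothesis L, and let $k(n)\to\infty$. There are an oracle $A$, an extension $\tilde A$ and a tally set $T$ such that*

1. *every language in $\mathrm{PSPACE}^{\tilde A}$ is $k(n)$-truth-table reducible to $T$ relative to $A$;*
2. *$T\in\mathrm{UP}^A\cap\mathrm{coUP}^A$ and $T\notin\mathrm{BPP}^{\tilde A}$.*

*In particular, $T$ is $k(n)$-truth-table complete for $\mathrm{NP}^A$, and $\mathrm{NP}^A\not\subseteq\mathrm{BPP}^{\tilde A}$.*

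**Proof.** Replacing $k(n)$ by $\min_{m\ge n}k(m)$, assume that $k$ is nondecreasing. Put
$$t(s)=\min\{k(\lfloor\log s\rfloor),\lfloor\tfrac12\log s\rfloor\}.$$

Consider the following concept class. An instance $u\in\{0,1\}^s$ lists at most $\frac12\log s$ positions, together with a truth table on that many bits. For large $s$ this fits in $s$ bits. The value $c(u)$ is obtained by applying the table to those positions of the string $c$. Malformed instances have value 0.

We construct sources for this class by composing the generator with itself, a familiar way to increase its stretch [18]. Reading the outputs of a local generator as examples is the method of Daniely and Vardi [8].

Start from a seed of length $s$ and apply the generator $h=h(s)$ times, each time to the entire previous output. Call the resulting map $G$ and its output length $N$. Let $h(s)\le s$ tend to infinity slowly enough that $d^h\le t(s)$ and $N\le s^{\log s}$. Then $N=s^{\omega(1)}$, and each output bit of $G$ depends on at most $t(s)$ seed bits.

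All layers together have circuits of size $2^{O(\log^2s)}$, and every layer has a seed of length at least $s$. A hybrid argument over the $h$ layers shows that circuits of size $2^{s^{\epsilon/2}}$ distinguish the output of $G$ with advantage at most some $\nu(s)=s^{-\omega(1)}$.

Define $\Pi_s$ by taking $c$ uniform, and letting $D$ select a uniform output position of $G$ and describe that output bit as an instance. The true labels are then bits of $G(c)$. Among $q$ selected positions, a repetition occurs with probability at most $q^2/N$. For any fixed distinct positions, the labels can be distinguished from fair bits with advantage at most $\nu$. Hence, for large $s$, the source is $(2^{s^{\epsilon/2}},q)$-pseudorandom with
$$q=\big\lfloor\min\{N^{1/4},1/(2\nu)\}\big\rfloor=s^{\omega(1)}.$$

Apply Lemma 3.4. On an input of length $n$, each signed reduction produces an instance $u$ of length $s\le\mathrm{poly}(n)$. The value $B(u)$ is determined by at most $t(s)$ values of $T$, whose positions are read from $u$. For large $n$ we have $\log s\le n$, so $t(s)\le k(n)$. The finitely many remaining inputs are answered without queries. □

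Arvind et al. [3] obtain P = NP from a bounded truth-table reduction composed with a conjunctive reduction to a sparse set. The first part of the next corollary shows that, under Hypothesis L, this bound cannot be relaxed by an algebrizing proof either.

**Corollary 4.2** *Assume Hypothesis L, and let $k(n)\to\infty$. There are $A$ and $\tilde A$ with $\mathrm{NP}^A\not\subseteq\mathrm{BPP}^{\tilde A}$ such that, relative to $A$, every language in $\mathrm{PSPACE}^{\tilde A}$ reduces*

1. *to a fixed tally set, by a disjunction of at most $k(n)$ conjunctions, each of at most $k(n)$ queries;*
2. *to a fixed language whose slices are halfspaces, by a disjunction of at most $k(n)$ queries.*

**Proof.** We may assume $k(n)\ge1$. Apply Theorem 4.1 with $\lfloor\log k(n)\rfloor$ queries. Let $T'$ be a tally set that records $T$ at even positions and its complement at odd positions. Writing each truth table in disjunctive normal form gives part 1. A conjunction of queries to $T'$, with indicator vector $v$, is true exactly when $\sum_i v_i(T'(0^i)-1)\ge0$. This gives part 2. □

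The next theorem has no cryptographic hypothesis.

**Theorem 4.3** *Suppose that, relative to some oracle $A$, a sparse set is hard for $\mathrm{NP}^A$ under Turing reductions with $O(\log n)$ queries, and $\mathrm P^A\ne\mathrm{NP}^A$. Then $\mathrm P\ne\mathrm{NP}$.*

**Proof.** Assume P = NP, and let $S$ be such a sparse hard set relative to $A$. We prove $\mathrm P^A=\mathrm{NP}^A$. The assumption lets us find in polynomial time any object of polynomial length specified by a condition in the unrelativized polynomial hierarchy. None of the conditions to which we apply this will mention $A$.

Fix a verifier with oracle $A$ and an input $x$. Assume that witnesses have length $n\ge|x|$, polynomial in $|x|$, and that $n$ is large. A *node* is a system $H$ of at most $n$ linear equations over $\mathbb F_2$. Let $W_H$ be the set of witnesses that satisfy $H$.

Let $\mathcal G$ be the family of functions $g:\{0,1\}^n\to\{0,1\}$ obtained by taking the first bit of a polynomial of degree less than $n$ over $\mathbb F_{2^n}$. For random coefficients, the values of $g$ at any $n$ distinct points are independent fair bits. We use two kinds of $\mathrm{NP}^A$ questions.

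(a) Is $W_H$ nonempty?

(b) Given $r\le10n$, $j\le n$ and $g\in\mathcal G$, are there $z^1<\dots<z^r$ in $W_H$ with $g((z^1{\upharpoonright}j)0^{n-j})=1$?

All these questions have length polynomial in $n$. By trying all answers to the queries of a clocked reduction, we turn each question into an explicit decision tree of depth at most $t=O(\log n)$. This takes polynomial time with oracle $A$. The tree tests membership of strings in a set, and it gives the right answer on $S$.

Let the polynomial $p=p(n)$ bound both the possible query lengths and the number of strings of $S$ short enough to be queried. Call a set *small* if it has at most $p$ strings, each of length at most $p$. The relevant part of $S$ is small. There are at most $2^\lambda$ small sets, where $\lambda=p(p+1)$.

**Lemma 4.4** *If $1\le\#W_H\le10n$, an element of $W_H$ can be found in polynomial time with oracle $A$.*

**Proof.** Try every $r\le10n$. For $r=\#W_H$, the answer to (b) is the value of $g$ on the padded $j$-bit prefix of the least element of $W_H$. Call this the *true prefix*.

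Put $K=n2^t$. Given distinct padded prefixes $z_1,\dots,z_K$, we show how to discard one that is not the true prefix.

Consider a tuple $(S_1,\dots,S_K)$ of small sets. A *cell* is the set of indices $i$ for which $S_i$ passes some given list of at most $t$ membership or nonmembership tests. A test on a string outside $\bigcup_iS_i$ is passed by all the sets or by none. So there are at most $(2Kp+1)^t$ nonempty cells.

Say that $g$ *splits* the tuple if $i\mapsto g(z_i)$ is nonconstant on every cell of size at least $n$. A random $g$ fails to do so with probability at most
$$(2Kp+1)^t\,2^{1-n}=2^{O(\log^2n)-n}\le\tfrac12.$$
By a union bound, there are $g_1,\dots,g_{K\lambda+1}$ such that every tuple is split by one of them. This condition is in the polynomial hierarchy, so we can find such a list.

Compute the tree $\Gamma_l$ of question (b) for each $g_l$. Call $z_i$ *plausible* if some small set $S_i$ satisfies $\Gamma_l(S_i)=g_l(z_i)$ for all $l$. This is an unrelativized NP condition on explicit data. The true prefix is plausible, as witnessed by the relevant part of $S$.

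Suppose that all $K$ prefixes were plausible. Choose witnesses $S_1,\dots,S_K$ and a function $g_l$ that splits them. Some leaf of $\Gamma_l$ is reached by at least $K/2^t=n$ of the sets. Their indices form a cell on which $g_l(z_i)$ is constant, a contradiction. So we can find and discard an implausible prefix.

Now, for $j=1,\dots,n$, extend each retained prefix in both ways and discard prefixes until fewer than $K$ remain. For the correct $r$, the true prefix always survives. At the end, run the verifier on the survivors. □

To reach a node with few witnesses, we maintain a list of $M=100n^2\lambda$ nodes, with repetitions. Initially all are the empty system. At the start, and after each of the rounds below, run the procedure of Lemma 4.4 on every node in the list. Stop if a witness is found.

The rounds are indexed by $d=n,n-1,\dots,1$. Put $\eta=1/(10n)$. By [22], we can construct in polynomial time a multiset of vectors $\alpha\in\{0,1\}^{d-1}$ such that $|\mathbb E_\alpha(-1)^{\alpha\cdot v}|\le\eta$ for all $v\neq0$. In round $d$, a node has one *child* for each $\alpha$, obtained by adding the equation
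$$z_d=\alpha\cdot(z{\upharpoonright}(d-1)).$$

Suppose that we have not stopped before round $d$. Then every nonempty $W_H$ in the list has more than $10n$ elements. Its elements are determined by their first $d$ bits, because of the equations already added. Put
$$Y(\alpha)=\frac1{\#W_H}\sum_{z\in W_H}(-1)^{z_d+\alpha\cdot(z{\upharpoonright}(d-1))}.$$
In the expansion of $Y^2$, two witnesses that differ before position $d$ give a product of signs with mean at most $\eta$. Two that first differ at position $d$ give $-1$. Thus $\mathbb E Y^2\le1/\#W_H+\eta\le2\eta$. A child with no witnesses has $Y=-1$, so at most a $2\eta$ fraction of the children of $H$ have none.

Compute the tree of question (a) for every child of every node in the list. We want $M$ children such that, for every small set, the fraction of their trees answering "no" exceeds the corresponding fraction among all children by at most $\eta$. By Hoeffding's inequality, a random choice fails with probability at most $2^\lambda e^{-2\eta^2M}<1$. The condition is again in the polynomial hierarchy. We find such children and make them the new list.

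If $x$ has a witness, the fraction of nodes without witnesses starts at 0. It grows by at most $3\eta$ per round until we stop. After $n$ rounds it is at most $3/10$, and each node has at most one witness. Lemma 4.4 then succeeds. The algorithm accepts only verified witnesses and runs in polynomial time with oracle $A$. □

## 5 Hard sets and PAC learning

We now go in the direction opposite to Theorem 3.1. The learner may be randomized and may use arbitrary circuits as hypotheses. Recovering a unique witness from partial information about an encoding of it is the strategy of Cai, Naik and Sivakumar [6] and Sivakumar [27]. Here the encoding is a pseudorandom function with a logarithmic key.

**Theorem 5.1** *Assume Hypothesis X, and let $\mathcal C$ be PAC learnable. For every oracle $A$, if some $B\in\mathcal C$ is hard for $\mathrm{NP}^A$ under signed reductions relative to $A$, then $\mathrm{NP}^A=\mathrm{RP}^A$.*

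**Proof.** Fix a verifier with oracle $A$ and an input $x$, with witness length $n$ as in the previous proof. Valiant and Vazirani [30] sample a system $H$ of $O(n)$ affine equations that isolates one element of any given nonempty subset of $\{0,1\}^n$ with probability $\Omega(1/n)$. It therefore suffices to find the witness $z$ when it is the only one satisfying $H$.

Let $j,k\le n$, let $h:\{0,1\}^j\to\{0,1\}^k$ be affine, and let $i\in\{0,1\}^k$. Consider the $\mathrm{NP}^A$ question whether some witness $z$ satisfying $H$ has $F(h(z{\upharpoonright}j),i)=1$. These questions have length polynomial in $n$. Let the polynomial $p=p(n)$ bound the lengths of the instances to which they reduce. Let it also bound the time of the learner on those lengths, with error $1/4$ and confidence $9/10$.

Let $P$ be the least power of two with $P\ge100p$, and put $N=(p+1)P$. For fixed $j$ and $h$, reduce the questions $i=1,\dots,N$ to pairs $(u_i,b_i)$. Choose a set $J$ of $P$ indices whose instances have a common length.

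We define a randomized test on strings $y\in\{0,1\}^N$. Run the learner for at most $p$ steps on examples $(u_i,y_i\oplus b_i)$, with $i$ uniform in $J$. Accept if it returns a hypothesis that gives the label $y_i\oplus b_i$ to $u_i$ for at least $3P/4$ indices $i\in J$.

Write $y(e)=F(e,1)\cdots F(e,N)$. For $e=h(z{\upharpoonright}j)$, the labels come from a slice of $B$, so the test accepts $y(e)$ with probability at least $9/10$.

For uniform $y$, the labels at all but at most $p$ indices are independent of the hypothesis. Acceptance requires at least $0.74P$ agreements among these labels. By Chebyshev's inequality this has probability less than $1/10$.

With the pairs $(u_i,b_i)$ hardwired, the test is a circuit with no oracle gates. Its size is bounded by a polynomial in $n$ that does not depend on $k$. Choose $k=O(\log n)$ so that $2^{\gamma k}$ exceeds both this bound and $N$. For large $n$ we have $k\le n$, as required.

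By Hypothesis X, the test accepts $y(e)$ with probability at most $1/5$ on average over $e$. Estimate all $2^k$ acceptance probabilities to within $1/10$, and choose an $e$ with the smallest estimate. Except with exponentially small probability, its acceptance probability is at most $2/5$, and hence
$$e\ne h(z{\upharpoonright}j). \tag{3}$$

Suppose that $\Lambda$ is a list of at least $2\cdot4^k$ distinct candidates for $z{\upharpoonright}j$. A random affine $h$ is pairwise independent. By Chebyshev's inequality it misses a given value on $\Lambda$ with probability at most $2^k/\#\Lambda$. So it maps $\Lambda$ onto $\{0,1\}^k$ with probability at least $1/2$. Find such an $h$ by sampling, compute $e$ as in (3), and delete the candidates mapped to $e$. At least one is deleted, and the true prefix is kept.

For $j=1,\dots,n$, extend all candidates by one bit and delete candidates until fewer than $2\cdot4^k$ remain. Finally, run the verifier on the survivors. With a polynomial cutoff on the sampling, this finds $z$ with high probability in polynomial time. It never accepts without a witness. □

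## 6 Dimension and PAC learning

The method of [10, 16, 14] derives dimension bounds from on-line learners. Lemma 3.2 gives a partial converse.

An *$\alpha$-gale* is a function $d:\{0,1\}^*\to[0,\infty)$ with $d(w)=2^{-\alpha}(d(w0)+d(w1))$. It *succeeds* on a language if it is unbounded on the prefixes of its characteristic sequence. The dimension $\dim^A_{\mathrm p}(X)$ is the infimum of the $\alpha$ for which some $\alpha$-gale, computable in polynomial time with oracle $A$, succeeds on all of $X$ [20]. Let $\mathrm P^A_m(\mathcal C)$ be the class of languages that many-one reduce, relative to $A$, to a language in $\mathcal C$.

**Theorem 6.1** *If $\dim^A_{\mathrm p}(\mathrm P^A_m(\mathcal C))<1$ for every oracle $A$, then for every $\epsilon>0$ there are infinitely many $s$ for which $\mathcal C_s$ has a predictor of size at most $2^{s^\epsilon}$.*

**Proof.** Suppose that the conclusion fails for $\epsilon$, and choose an integer $r\ge3/\epsilon$. By Lemma 3.2, $\mathcal C_{n^r}$ has a $(2^{n^2},2^{n^2})$-pseudorandom source for all large $n$.

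Independently for each such $n$, draw $(c_n,D_n)$ and instances $u_x\sim D_n$ for $x\in\{0,1\}^n$. Store the instances, without labels, in $A^{=2n}$. Put $L(x)=c_n(u_x)$. At the finitely many smaller lengths, use one fixed instance and its label. Then $L\in\mathrm P_m^A(\mathcal C)$.

When $2^\alpha$ is rational, polynomial-time $\alpha$-gales may be taken to be exactly computable [20], and this relativizes. It therefore suffices to consider clocked oracle machines that output the fraction of their capital to bet on the next bit being 1. An $\alpha$-gale with $\alpha<1$ succeeds only if the corresponding fair game has capital at least $2^{(1-\alpha)|w|}$ on infinitely many prefixes $w$.

Fix such a machine. Let $E_n$ be the event that its fair bets on some initial part of $L^{=n}$ multiply its capital by at least $2^n$. If $L^{=n}$ is replaced by fair bits, $E_n$ has probability at most $2^{-n}$, by the maximal inequality for martingales.

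The event is decided by a circuit of size $2^{O(n)}$ that receives the $2^n$ labelled instances. The earlier lengths are hardwired, and the later ones are supplied from hardwired lists as in Lemma 3.4. Hence $\Pr[E_n]\le2^{-n}+2^{-n^2}$ for large $n$.

By the Borel–Cantelli lemma, almost surely only finitely many $E_n$ occur. The capital on strings of length $n$ is then $2^{O(n^2)}$. Almost surely this holds for all machines at once, and then $\dim^A_{\mathrm p}(\mathrm P^A_m(\mathcal C))=1$. □

## 7 Future work

Theorems 3.1 and 5.1 fall short of an equivalence. The learners obtained from the Mahaney property are nonuniform, have subexponential size, and work at infinitely many lengths, while those that imply it run in polynomial time. An exact characterization remains open. So does the weakest hypothesis for the oracle of Theorem 4.1, which we have placed between $\mathrm P\ne\mathrm{NP}$ and Hypothesis L.
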